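\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Grid-Free Proof of the Threshold Theorem for Density-Based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Grid-Free Proof of the DBSCAN Threshold Theorem}
\institute{}
\maketitle

\begin{abstract}
The output of density-based clustering depends strongly on its neighborhood radius. For uniform data in the $D$-dimensional cube, the main theorem of Nir, Tenenbaum and Shamir says that DBSCAN finds no cluster below one explicit radius and exactly one cluster above another. Their argument uses two grids of overlapping cubes and leaves the connectivity step unproved. We give a complete elementary proof with no grid, net or uniform convergence theorem. One binomial estimate settles the first half. The second half follows by choosing, in each cluster, a point that is extremal towards the center. We keep the original thresholds, and the sample size we need does not depend on $D$.
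\end{abstract}

\section{Introduction}

DBSCAN~\cite{ester} declares a point dense when at least $MinPts$ points lie within distance $\varepsilon$ of it, and builds clusters by linking nearby dense points. Choosing $\varepsilon$ is difficult, so it helps to know where the number of clusters $k(\varepsilon)$ can be nontrivial.

Nir, Tenenbaum and Shamir~\cite[Theorem~3]{nts} answer this for $N$ uniform points in the unit cube and $MinPts=\rho N$. With high probability, $k(\varepsilon)=0$ below $\frac12\rho^{1/D}$ and $k(\varepsilon)=1$ above $\frac12\sqrt D\rho^{1/D}$, up to any factor $\beta>1$. Their proof sketch tunes one grid for each claim, controls the count in every cell, and compares neighborhoods with cells. It then asserts that the core points form a single cluster. This last step is a real difficulty. The sketch finds core points only at distance at least $\varepsilon$ from the boundary, and for $\rho=1/10$ and $D\ge4$ no such location exists.

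Our approach is to test only sets determined by one or two data points. After conditioning on those points, the set is fixed and the remaining data are independent of it. Nothing has to be discretized, and the number of tests does not grow with $D$.

The contributions of this paper are:
\begin{itemize}
\item Replacing both grid arguments by a single binomial estimate (Lemma~\ref{lem:count}).
\item Proving connectivity, boundary included, by a short extremal argument (Lemma~\ref{lem:link}). This gives the theorem in every fixed dimension.
\item Removing $D$ from the sample size by two second-moment calculations.
\end{itemize}
The appendix also corrects the formula of~\cite[Theorem~1]{nts} for $MinPts=2$.

\section{Related work}

The theorem is due to~\cite{nts}, and we keep their comparison of a ball with its inscribed and circumscribed cubes. We know of no other proof of it.

\textbf{Counting Neighbors:}
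A binomial tail bound at each data point, followed by a union bound, is a standard tool for neighborhood graphs; see, e.g., Alamgir and von Luxburg~\cite{avl}. Lemma~\ref{lem:count} is an instance of it.

\textbf{Connecting Dense Points:}
The closest technique is that of Chaudhuri and Dasgupta~\cite{cd}; see also~\cite[Section~4.2]{cdkl}. They assign to a data point the furthest nearby point of a given path, and find a neighbor whose assigned point lies further on. The anchors in Lemma~\ref{lem:link} adapt this idea. Their analysis uses uniform convergence over balls and half-balls, and needs a dense buffer around the cluster, which excludes the boundary of the cube. When the linking and counting radii are equal, as in DBSCAN, it also needs $MinPts$ exponential in $D$. Later analyses of DBSCAN~\cite{jiang,wlr} concern the estimation of density level sets.

In short, the counting and the anchors have precedents. What we add is a region in which they apply, and a proof that every core point has a neighbor there, even near a corner. No result of these papers is assumed below.

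\section{Preliminaries}

We center the cube at the origin and write $|\cdot|$ for the Euclidean norm.

\begin{definition}[Dataset]
The dataset $X=\{x_1,\dots,x_N\}$, $N\ge2$, consists of independent uniform points of $Q=[-\frac12,\frac12]^D$. The \emph{mass} $\mu(A)$ of a set $A$ is the volume of $A\cap Q$. Closed and open balls are written $B_t(x)$ and $B^\circ_t(x)$.
\end{definition}

\begin{definition}[Core Points and Clusters]
Two data points are \emph{neighbors} if their distance is at most $\varepsilon$. A \emph{core point} has at least $m=MinPts=\rho N$ neighbors, itself included. We identify \emph{clusters} with the connected components of the neighbor graph on the core points, and write $k(\varepsilon)$ for their number.
\end{definition}
Attaching border points to clusters, as DBSCAN does, leaves $k(\varepsilon)$ unchanged. The number $m$ need not be an integer in Section~\ref{sec:main}.

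\begin{definition}[Heavy and Light Points]
Given $\beta>1$, let $q=1-1/\sqrt\beta$. A point $x\in Q$ is \emph{heavy} if $\mu(B_\varepsilon(x))\ge\sqrt\beta\rho$, and \emph{light} if $\mu(B_\varepsilon(x))\le\rho/\sqrt\beta$.
\end{definition}

\begin{definition}[Inner Cube and Hub]
For $0<r\le\frac12$ and $h>0$, the \emph{inner cube} and the \emph{hub} are
\[
I=[-\tfrac12+r,\tfrac12-r]^D,\qquad H=\{y\in Q:\dist(y,I)<h\}.
\]
\end{definition}
Throughout, $u$ is uniform on $[-1,1]^D$. For $z\in I$, the point $z+ru$ is uniform on a subcube of $Q$ of mass $(2r)^D$.

\section{The Threshold Property}\label{sec:main}

For small $\varepsilon$ every point is light, so there is no cluster. For large $\varepsilon$ the hub is heavy, every cluster enters it, and inside it every cluster reaches the center.

\subsection{Theoretical Analysis}

Two lemmas reduce the problem to three statements about volume. As a warm-up, Theorem~\ref{thm:fixed} checks them with constants that depend on $D$. Theorem~\ref{thm:main} then removes this dependence.

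\begin{lemma}\label{lem:count}
Except with probability at most $\sqrt\beta Ne^{-q^2m/2}$, every heavy data point is a core point and no light data point is.
\end{lemma}
\begin{proof}
Given $x_i$, its number of neighbors is $S=1+\mathrm{Bin}(N-1,p)$ with $p=\mu(B_\varepsilon(x_i))$. Hence $E[\theta^S]\le\max(1,\theta)e^{Np(\theta-1)}$ for $\theta>0$. Markov's inequality, with $\theta=1/(1-q)$ and $\theta=1-q$ respectively, gives
\begin{align*}
x_i\text{ light:}\quad&P[S\ge m]\le\sqrt\beta\,e^{m(q+\ln(1-q))}\le\sqrt\beta\,e^{-q^2m/2},\\
x_i\text{ heavy:}\quad&P[S<m]\le e^{-m(q/(1-q)+\ln(1-q))}\le e^{-q^2m/2}.
\end{align*}
Sum over $i$.\qed
\end{proof}

\begin{lemma}\label{lem:link}
Let $\beta\le2$ and $0<\gamma\le\rho q^2/2$. Suppose $r$ and $h$ are such that:
\begin{itemize}
\item[(a)] every point of $H$ is heavy;
\item[(b)] $\mu(B_\varepsilon(x)\cap H)\ge\gamma$ for every $x\in Q$ that is not light;
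\item[(c)] $\mu(B_\varepsilon(x)\cap B_\varepsilon(x')\cap B^\circ_h(z))\ge\gamma$ for all $z\in I$ and $x,x'\in B_h(z)$.
\end{itemize}
Then, for $\rho<\frac14$, we have $P[k(\varepsilon)\ne1]\le6N^2e^{-\gamma N}$.
\end{lemma}
\begin{proof}
For $x\in H$, let its \emph{anchor} $z(x)$ be the point of the compact convex set $I\cap B_h(x)$ nearest to the origin. We test whether the following sets contain a data point:
\begin{itemize}
\item $H$, whose mass is at least $\gamma$ by (c);
\item the set in (b), for each data point $x$ that is not light;
\item the set in (c), for data points $x,x'\in H$, possibly equal, with the same anchor~$z$.
\end{itemize}
There are at most $2N^2$ sets, each determined by at most two data points. The other data points all miss it with probability at most $(1-\gamma)^{N-2}\le2e^{-\gamma N}$. So, except with probability $6N^2e^{-\gamma N}$, all tests succeed and the conclusion of Lemma~\ref{lem:count} holds.

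On this event the data points in $H$ are core points, so a cluster exists. No core point is light, so each has a neighbor in $H$. Thus every cluster meets $H$.

In a given cluster, choose $x\in H$ minimizing $|z(x)|$. The test for $(x,x)$ gives a neighbor $y$ with $|y-z(x)|<h$. This $y$ lies in $H$, hence in the same cluster. If $z(x)\neq0$, then $(1-t)z(x)\in I\cap B_h(y)$ for small $t>0$, so $|z(y)|<|z(x)|$, a contradiction. Every cluster therefore contains a point with anchor $0$. Any two such points have a common neighbor in $H$, so there is only one cluster.\qed
\end{proof}

These lemmas already give the result for each fixed dimension.

\begin{theorem}\label{thm:fixed}
For each $D\ge1$ there is a constant $C$ with the following property. Let $0<\rho<\frac14$, $\beta>1$, $0<\delta<1$, and
\begin{equation}\label{eq:N}
N>\frac{C}{\rho q^2}\ln\frac1{\rho q\delta}.
\end{equation}
\begin{enumerate}
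\item If $\varepsilon>\frac\beta2\sqrt D\rho^{1/D}$, then $P[k(\varepsilon)=1]>1-\delta$.
\item If $\varepsilon<\frac1{2\beta}\rho^{1/D}$, then $P[k(\varepsilon)=0]>1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $\beta\le2$: replacing a larger $\beta$ by $2$ weakens the hypotheses on $\varepsilon$ and changes $q$ by a factor less than $4$. It suffices to bound each failure probability by $6N^2e^{-\gamma N}$ with $\gamma=c\rho q^2$ and $0<c\le\frac12$. Indeed, since $N\le\frac4{e\gamma}e^{\gamma N/4}$, this is less than $\delta$ once
\begin{equation}\label{eq:gamma}
N>\frac4\gamma\ln\frac4{\gamma\delta},
\end{equation}
which follows from \eqref{eq:N} with $C$ depending only on $c$.

\emph{Part 2.} Every point is light, because $\mu(B_\varepsilon(x))\le(2\varepsilon)^D<\rho/\beta$. Lemma~\ref{lem:count} gives the bound with $c=\frac12$.

\emph{Part 1.} Take $r=\min(\frac12,\varepsilon/\sqrt D)$, so that $(2r)^D\ge\beta\rho$. Put $t=q^{1/D}$ and $h=rt/(2\sqrt D)$. We check Lemma~\ref{lem:link} with $c=(4D)^{-D}$.

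(a) Let $|y-z|<h$ with $z\in I$. If $z+ru\notin B_\varepsilon(y)$, then $|u|>\sqrt D-t/(2\sqrt D)$, so $|u|^2>D-t$. This forces $|u_i|\ge u_i^2>1-t$ for every $i$, which has probability at most $t^D=q$. Hence $\mu(B_\varepsilon(y))\ge(1-q)\beta\rho=\sqrt\beta\rho$.

(b), (c) An open axis-parallel cube of side $h/\sqrt D\le r$ with a vertex $z\in I$ lies in $Q\cap B_h^\circ(z)\subseteq H$. Its mass is $(2r)^Dq/(4D)^D\ge\gamma$. Since $2h\le\varepsilon$, this proves (c). For (b), let $z$ be the point of $I$ nearest to $x$, and orient the cube towards $x$ in each coordinate. Its points then differ from $x$ by at most $r$ in each coordinate, so they lie in $B_\varepsilon(x)$.\qed
\end{proof}

In high dimension, a typical point of a cube is much closer to its center than the corners are. This allows a far larger hub.

\begin{theorem}\label{thm:main}
Theorem~\ref{thm:fixed} holds with one absolute constant $C$ for all $D$.
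\end{theorem}
\begin{proof}
Theorem~\ref{thm:fixed} covers the finitely many $D<400$, so only Part~1 with $D\ge400$ and $\beta\le2$ remains. Take $r=\min(\frac12,\varepsilon/\sqrt{D-1})$ and $h=r\sqrt{D/2}$. Since $(\frac D{D-1})^{D/2}\ge\sqrt e$, we have $(2r)^D\ge1.6\rho$. We check Lemma~\ref{lem:link} with $\gamma=\rho q^2/2<\rho/13$.

(a), (c) Let $z\in I$ and $x=z+rw\in B_h(z)$, so $|w|^2\le D/2$. The variable $|u-w|^2$ has mean $D/3+|w|^2\le5D/6$ and variance $4D/45+4|w|^2/3\le D$. By Chebyshev's inequality,
\[
P[z+ru\notin B_\varepsilon(x)]\le P[\,|u-w|^2>D-1\,]\le\frac D{(D/6-1)^2}\le\frac1{10}.
\]
So $\mu(B_\varepsilon(x))\ge1.44\rho>\sqrt\beta\rho$, which is (a). By Markov's inequality, $|ru|<h$ with probability at least $\frac13$. The set in (c) thus has mass at least $(\frac13-\frac2{10})1.6\rho>\gamma$.

(b) Let $Y$ be uniform on $A=B_\varepsilon(x)\cap Q$, and let $T_i=(|Y_i|-\frac12+r)_+/r\in[0,1]$, so that $\dist(Y,I)^2=r^2\sum_iT_i^2$. We claim that $E[T_i^2]\le\frac49$. Markov's inequality then gives $P[Y\notin H]\le\frac89$. If $x$ is not light, it follows that $\mu(A\cap H)\ge\rho/(9\sqrt2)>\gamma$.

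To prove the claim, slice $A$ perpendicular to axis $i$. The slice at height $s\in[-\frac12,\frac12]$ is a fixed $(D-1)$-cube intersected with a ball of radius $\sqrt{\varepsilon^2-(s-x_i)^2}$ about a fixed point of that cube (and is empty if $|s-x_i|>\varepsilon$). Its volume is nonincreasing in $|s-x_i|$. If $|s-x_i|\le r$, then by convexity it contains a copy of the largest slice scaled by $\sqrt{1-r^2/\varepsilon^2}$. It then has at least half the largest volume, since $(1-\frac1{D-1})^{(D-1)/2}\ge\frac12$ by Bernoulli's inequality.

Let $g(\tau)$ be the slice volume at height $\frac12-r+r\tau$. Then
\[
g(\tau')\le2g(\tau)\qquad\text{for }0\le\tau\le\tau'\le1,
\]
because either $x_i\le\frac12-r$ and $g$ is nonincreasing, or all these heights are within $r$ of $x_i$. With $g_0=\inf_{[0,2/3]}g$, we obtain
\[
\int_0^1(\tau^2-\tfrac49)g(\tau)\,d\tau
\le g_0\int_0^{2/3}(\tau^2-\tfrac49)\,d\tau+2g_0\int_{2/3}^1(\tau^2-\tfrac49)\,d\tau
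=\frac{-16+14}{81}\,g_0\le0 .
\]
The same holds at the opposite face, and $T_i=0$ between the two strips. Hence $E[T_i^2-\frac49]\le0$.\qed
\end{proof}

\section{Evaluation}

\textbf{Strength of the Bound:}
The thresholds and the range of $\rho$ in Theorem~\ref{thm:main} are those of~\cite[Theorem~3]{nts}. The sample size there is of order
\begin{equation}\label{eq:old}
\frac{\sqrt\beta}{\rho q^2}\,\Lambda,\qquad
\Lambda=D\ln\frac2{\beta q}+\ln\frac1{\rho\delta},
\end{equation}
where we use $\beta-\sqrt\beta=\beta q$ and read the printed $\alpha$ as $\delta$. For $\beta\le4$ we have $\beta q\le2$, so
\[
\Lambda\ge\ln\frac1{2\rho q\delta}\ge\frac12\ln\frac1{\rho q\delta}.
\]
Thus \eqref{eq:N} asks for no more than \eqref{eq:old}, up to an absolute constant, and it drops the factor $D$. For $\beta>4$ the expression $\Lambda$ can be negative, so we read it as $\max(\Lambda,1)$. Appendix~\ref{app:far} derives that bound too, along with the one-dimensional bound of~\cite[Theorem~2]{nts}.

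\textbf{Constants:}
For $\beta\le2$ and $D\ge400$, inequality \eqref{eq:gamma} shows that $N>\frac8{\rho q^2}\ln\frac8{\rho q^2\delta}$ is enough. For intermediate $D$, the factor $(4D)^D$ makes our absolute constant very large. We have preferred a short proof to a good constant.

\section{Conclusion}

The threshold theorem for DBSCAN follows from a binomial estimate, an extremal choice in each cluster, and three volume bounds. Because only sets determined by one or two data points are tested, no grid is needed and the sample size is independent of the dimension.

Natural next steps are \textbf{1.} obtaining a moderate constant in all dimensions, and \textbf{2.} replacing the inscribed cube by the true mass of the ball while keeping a dimension-free sample size.

\section{Appendix}

\subsection{Radii Far from the Threshold}\label{app:far}

Far from the threshold, the logarithms in the sample sizes of~\cite{nts} shrink. We check that those sizes still suffice. Here $C$ denotes a large enough absolute constant.

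\textbf{Large Radii:}
Suppose $v:=(\varepsilon/\sqrt D)^D\ge2\rho$. If $v\ge1$, all points are neighbors and $k(\varepsilon)=1$. Otherwise each $x\in Q$ lies in a subcube of $Q$ of diameter $\varepsilon$, so $\mu(B_\varepsilon(x))\ge v$. Apply Lemma~\ref{lem:count} with $(v/2,4)$ in place of $(\rho,\beta)$. Except with probability $2Ne^{-vN/16}$, every data point has at least $vN/2$ neighbors. In that case $MinPts=\rho N$ and $MinPts=vN/4$ give the same clusters. Theorem~\ref{thm:main} with $(v/4,2)$ in place of $(\rho,\beta)$ now gives $P[k(\varepsilon)=1]>1-\delta$ whenever
\begin{equation}\label{eq:far}
N>\frac Cv\ln\frac e{v\delta}.
\end{equation}
In Part~1 with $\beta>4$ we have $v>(\beta/2)^D\rho>2\rho$ and $\ln\frac1{v\delta}\le\Lambda$. So $N>C\max(\Lambda,1)/\rho$ suffices.

\textbf{Small Radii:}
In Part~2 with $\beta>4$, every ball has mass at most $\rho\beta^{-D}$. For an integer $m\ge2$, as in~\cite{nts}, a core point exists with probability at most
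\[
N\binom{N-1}{m-1}(\rho\beta^{-D})^{m-1}\le\frac m\rho\,e^m\beta^{-D}4^{2-m}\le16m\Big(\frac e4\Big)^me^\Lambda\delta .
\]
This is again less than $\delta$ for $N>C\max(\Lambda,1)/\rho$.

\textbf{Dimension One:}
Theorem~2 of~\cite{nts} has sample size of order $\ln(\frac1{\delta\varepsilon q})/(\rho q^2)$, with the logarithm again read as at least $1$. This bound follows from \eqref{eq:N} when $\varepsilon\le2\rho$, and from \eqref{eq:far} with $v=\varepsilon$ when $2\rho<\varepsilon<1$. The case $\varepsilon\ge1$ is trivial.

\subsection{The Case $MinPts=2$ on the Line}

The formula for $E[k(\varepsilon)]$ in~\cite[Theorem~1]{nts} vanishes at $\varepsilon=1$, where $k(\varepsilon)=1$ always. One boundary probability there is replaced by its complement. The same counting argument, with that term corrected, preserves unimodality and the asymptotics.

\begin{proposition}
For $D=1$, $MinPts=2$ and $N\ge4$,
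\[
E[k(\varepsilon)]=1+(N-3)(1-\varepsilon)_+^N-(N-2)(1-2\varepsilon)_+^N .
\]
This function is unimodal with mode $\varepsilon_0=\frac{b-1}{2b-1}$, where $b=(\frac{2N-4}{N-3})^{1/(N-1)}$. As $N\to\infty$, we have $\varepsilon_0\sim\frac{\ln2}N$ and $E[k(\varepsilon_0)]\sim\frac N4$.
\end{proposition}
\begin{proof}
Call a gap between consecutive data points \emph{long} if it exceeds $\varepsilon$, and \emph{short} otherwise. Any $j$ specified gaps are all long with probability $(1-j\varepsilon)_+^N$, because shortening each by $\varepsilon$ translates these ordered samples onto the ordered samples of an interval of length $1-j\varepsilon$.

A cluster starts at each short gap that is first or follows a long gap. Hence
\[
E[k(\varepsilon)]=1-(1-\varepsilon)_+^N+(N-2)\big[(1-\varepsilon)_+^N-(1-2\varepsilon)_+^N\big].
\]
On $(0,1)$ the derivative has the sign of $b(1-2\varepsilon)_+-(1-\varepsilon)$, which changes once, from positive to negative, at $\varepsilon_0$. Finally $b-1\sim\frac{\ln 2}N$, so $(1-\varepsilon_0)^N\to\frac12$ and $(1-2\varepsilon_0)^N\to\frac14$.\qed
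\end{proof}

\end{document}
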